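# ENTROPY BOUNDS FOR SIMULATED ANNEALING ON INTEGER CONSTRAINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient running times are proved for Metropolis and heat-bath annealing on the nonnegative integer solutions of $Ax=b$. For the Metropolis chain with any Markov basis and any objective function, the power of the number of solutions in a theorem of Dinwoodie is replaced by the squared length of a lattice line, up to a constant independent of $b$. The starting point enters through a double logarithm. If the moves include the Graver basis and the objective is separable convex, relative entropy decays at a rate that does not depend on the temperature.

**Key words.** Markov chains, relative entropy, annealing, Graver bases, integer optimization

**AMS subject classifications.** 60J10, 65C05, 90C10

## 1. Introduction.

This paper studies how long an annealing chain on the set $S$ of nonnegative integer solutions of $Ax=b$ must run to reach a nearly optimal point with prescribed probability.

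Diaconis and Sturmfels [7] connected $S$ by moves taken from a Gröbner basis. Dinwoodie [8, Theorem 3.1] analyzed the Metropolis chain with $m$ such moves and stationary distribution $\mu_\beta\propto e^{-\beta f}$. If $\beta$ is large enough, his theorem says that the chain started at $x$ satisfies $f(X_n)\le f_{\min}+\delta$ with probability at least $1-2\varepsilon$ once

$$
n\ \ge\ m\,\mu_{\beta,\max}|S|^3\,e^{\beta h}\log\frac1{\varepsilon\sqrt{\mu_\beta(x)}},\qquad h=f_{\max}-f_{\min}. \tag{1.1}
$$

Holley and Stroock [11] identify the exponential rate in $\beta$ on a fixed state space, with a prefactor that depends on that space. For the uniform distribution on suitably convex lattice sets of fixed dimension, the squared diameter suffices [6], [22]. Windisch [23] showed that a fixed set of moves does not give expanders as $b$ is dilated. Stanley and Windisch [20] bounded the spectral gap of heat-bath chains for the uniform distribution and augmenting Markov bases. Polynomial algorithms for sampling or counting two-way tables and flows have recently been obtained by other means [4], [17].

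Our main result, Theorem 3.1, replaces (1.1) by

$$
n\ \ge\ \tau\log\frac{\log(1/\mu_\beta(x))}{2\varepsilon^2}.
$$

Let $D\le|S|$ be the largest number of points of $S$ on a line in a Graver direction, and let $h_0\le h$ be the least oscillation of $f-f_0$ over separable convex functions $f_0$.

- If the moves include the Graver basis, then $\tau=mD^2e^{\beta h_0}$.
- For the heat-bath chain on the $q$ Graver directions, $\tau=qe^{\beta h_0}$.
- For an arbitrary Markov basis, $\tau\le C(A,M)D^2e^{\beta h}$, where $M$ is the set of moves. For linear $f$, at the cost of a factor linear in $\beta$, the exponent $h$ can be replaced by a constant independent of $b$, and we find the least such constant.

The proofs rest on an entropy inequality, Proposition 2.1, whose constant is optimal for every $A$ when $b$ and the distribution vary. It extends Shearer's inequality from product measures to log-concave product measures conditioned on $Ax=b$; see Caputo and Salez [3] for the classical inequality and extensions in other directions. We bound the effect of an update by carrying out part of a transport plan. This idea is due to Ascolani, Lavenant, and Zanella [1], who used triangular maps for coordinate updates of smooth log-concave densities. Our directions are discrete and linearly dependent, and we use instead a Schrödinger bridge at zero temperature. Such bridges were used on graphs by Léonard [13] and Samson [18]. The new point is that the entropy of a partially completed transport is a submodular function of the set of directions used.

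We use the following notation. The matrix $A$ has $d$ nonzero columns with nonnegative integer entries, and $S=\{x\in Z_+^d:Ax=b\}$ has at least two points. Write $\operatorname{osc}f=\max_Sf-\min_Sf$, write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy, and write $\|\cdot\|$ for total variation distance. For $\phi\ge0$ put $\operatorname{Ent}_\mu\phi=E_\mu(\phi\log\phi)-E_\mu\phi\,\log E_\mu\phi$. Section 2 proves entropy decay for a general distribution $\mu>0$ on $S$, and section 3 applies it to $\mu_\beta$.

## 2. The algorithms.

Write $u\sqsubseteq v$ if $u_iv_i\ge0$ and $|u_i|\le|v_i|$ for all $i$. The Graver basis is the finite set of $\sqsubseteq$-minimal nonzero elements of $\ker_ZA$. Let $G=\{g_1,\dots,g_q\}$ contain one vector from each pair $\pm g$. Every $v\in\ker_ZA$ is a sum of vectors $g\in\pm G$ with $g\sqsubseteq v$. Also, $G$ gives a Gröbner basis for every term order, so it is one of the sets of moves allowed in [8]. See [16], [21] for these facts. Put

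$$
D=\max_{x\in S,\ g\in G}|(x+Zg)\cap S|\ \le\ \min\{|S|,\,1+\max_ib_i\}.
$$

Call $V:S\to\mathbf R$ *Graver convex* if

$$
V(z+g+g')+V(z)\ \ge\ V(z+g)+V(z+g') \tag{2.1}
$$

whenever $g,g'\in\pm G$ lie in a common closed orthant and $z,\,z+g+g'\in S$. The case $g=g'$ is included. The points $z+g$ and $z+g'$ lie coordinatewise between $z$ and $z+g+g'$, so they belong to $S$. Every sum $\sum_iV_i(x_i)$ of convex functions satisfies (2.1), as one checks coordinate by coordinate; this is the property behind the optimality criterion of [15]. A quadratic $x^TJx$ with $J$ symmetric satisfies (2.1) if $g^TJg'\ge0$ for all such pairs (compare [12]).

Let $M\subset\ker_ZA$ be a Markov basis, that is, a set of moves which connects the constraint set for every $b$. Suppose it has $m$ elements, distinct up to sign. The Metropolis kernel is

$$
K_\mu(x,y)=\frac1{2m}\min\{1,\mu(y)/\mu(x)\}\qquad(y-x\in\pm M),
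$$

with the remaining mass on the diagonal. Following [8], one step of the Metropolis chain is $T_\mu=e^{K_\mu-I}$.

For the heat-bath kernel $Q_\mu$, draw a subgroup $L$ of $\ker_ZA$ from a fixed distribution with finite support. Then replace $x$ by a sample from $\mu$ conditioned on $(x+L)\cap S$. Put

$$
\theta=\min_jP(g_j\in L),
$$

and assume $\theta>0$. The basic case is $L=Zg_j$ with $j$ uniform, for which $\theta=1/q$. For a subgroup $L$ define

$$
\operatorname{Ent}_\mu(\phi\mid L)=\sum_C\mu(C)\operatorname{Ent}_{\mu(\cdot|C)}\phi,
$$

where $C$ runs through the classes $(x+L)\cap S$.

We begin with a coupling. Write $[j]=\{1,\dots,j\}$.

**LEMMA 2.1.** *Let $\nu$ and $\mu$ be distributions on $S$. There is a random element $(X,\Lambda)$ of $S\times Z^q$, with finitely many values, such that the points*

$$
X^B=X+\sum_{j\in B}\Lambda_jg_j,\qquad B\subset[q],
$$

*have the following properties.*

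(a) *$X$ has law $\nu$, and $Y=X^{[q]}$ has law $\mu$.*

(b) *Almost surely the vectors $\Lambda_1g_1,\dots,\Lambda_qg_q$ lie in a common closed orthant. In particular, each $X^B$ lies coordinatewise between $X$ and $Y$, and so belongs to $S$.*

(c) *The function $B\mapsto H(X^B)$ is submodular.*

*Proof.* Let $\rho=\max_{x,y\in S}\|y-x\|_1$ and $\Omega=\{-\rho,\dots,\rho\}^q$. Put $|\lambda_B|=\sum_{j\in B}|\lambda_j|\,\|g_j\|_1$ and $|\lambda|=|\lambda_{[q]}|$. If $\sum_j\lambda_jg_j=y-x$, then $|\lambda|\ge\|y-x\|_1$, with equality exactly when the summands lie in a common closed orthant. By the decomposition property of $G$, equality is attained in $\Omega$ for all $x,y\in S$.

For $0<t<1$, let $k_t(x,y)$ be the sum of $t^{|\lambda|}$ over those $\lambda\in\Omega$ with $\sum_j\lambda_jg_j=y-x$. This is a positive matrix. Sinkhorn's theorem [19] says that a positive matrix can be scaled by positive diagonal matrices to have any positive row and column sums with equal totals. Hence there are functions $\xi,\zeta\ge0$ on $Z^d$, supported on the supports of $\nu$ and $\mu$, such that $\xi(x)k_t(x,y)\zeta(y)$ has marginals $\nu$ and $\mu$. Give $(X,\Lambda)$ the law

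$$
\pi_t(x,\lambda)=\xi(x)\,t^{|\lambda|}\,\zeta\Big(x+\sum_j\lambda_jg_j\Big)
$$

on $S\times\Omega$. Then (a) holds.

For each $B$, the probability that $X^B=z$ and $\Lambda=\lambda$ is

$$
\Big[\xi\Big(z-\sum_{j\in B}\lambda_jg_j\Big)t^{|\lambda_B|}\Big]
\Big[t^{|\lambda_{B^c}|}\zeta\Big(z+\sum_{j\notin B}\lambda_jg_j\Big)\Big].
$$

Since $\Omega$ is a product set, $\Lambda_B$ and $\Lambda_{B^c}$ are conditionally independent given $X^B$. Therefore

$$
\begin{aligned}
H(X^B)&=H(X^B,\Lambda_B)+H(X^B,\Lambda_{B^c})-H(X^B,\Lambda)\\
&=H(X,\Lambda_B)+H(Y,\Lambda_{B^c})-H(X,\Lambda).
\end{aligned}
$$

In the second line each tuple has been replaced by a bijective image. Joint entropy is submodular, and complementation preserves submodularity. So the first two terms are submodular in $B$, and the third is constant. This proves (c) for $\pi_t$.

Given $X=x$ and $Y=y$, the law of $\Lambda$ is proportional to $t^{|\lambda|}$ on the representations of $y-x$ in $\Omega$. Thus $|\Lambda|>\|Y-X\|_1$ has probability at most $|\Omega|t$. Take a subsequential limit of $\pi_t$ as $t\to0$. It satisfies (b), and it satisfies (a) and (c) by continuity on the finite set $S\times\Omega$. □

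**PROPOSITION 2.1.** *Let $\mu\propto e^{-V}$ with $V$ Graver convex. Then for all $\phi\ge0$,*

$$
\theta\operatorname{Ent}_\mu\phi\ \le\ E_L\operatorname{Ent}_\mu(\phi\mid L). \tag{2.2}
$$

*In particular,*

$$
\operatorname{Ent}_\mu\phi\ \le\ \sum_{g\in G}\operatorname{Ent}_\mu(\phi\mid Zg). \tag{2.3}
$$

*For every $A$ and every law of $L$, no constant larger than $\theta$ makes (2.2) true for all $b$ and all separable convex $V$.*

*Proof.* We may assume that $\nu=\phi\mu$ is a probability distribution. Take $(X,\Lambda)$ from Lemma 2.1, let $\nu^B$ be the law of $X^B$, and put

$$
F(B)=\mathrm{KL}(\nu^B\|\mu)=EV(X^B)-H(X^B)+\log\sum_xe^{-V(x)}.
$$

Then $F(\emptyset)=\operatorname{Ent}_\mu\phi$ and $F([q])=0$.

Let $i,j\notin B$ be distinct. The difference

$$
V(X^{B\cup\{i,j\}})-V(X^{B\cup\{i\}})-V(X^{B\cup\{j\}})+V(X^B)
$$

telescopes into $|\Lambda_i\Lambda_j|$ differences of the form (2.1). By (b), the two directions lie in a common orthant and all points involved belong to $S$. So the difference is nonnegative. Together with (c), this shows that $F$ is supermodular. Consequently

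$$
F(B)-F(\emptyset)=\sum_{j\in B}\big(F(B\cap[j])-F(B\cap[j-1])\big)\le\sum_{j\in B}\big(F([j])-F([j-1])\big). \tag{2.4}
$$

Draw $L$. Form $B$ by keeping each index $j$ for which $g_j\in L$ with probability $\theta/P(g_j\in L)$. Then $P(j\in B)=\theta$ for every $j$, and (2.4) gives $EF(B)\le(1-\theta)F(\emptyset)$.

For each realization of $(L,B)$ we have $X^B-X\in L$. Hence $\nu^B$ and $\nu$ give the same mass to every class $C$ of $L$. The log-sum inequality and the chain rule give

$$
F(B)\ \ge\ \sum_C\nu(C)\log\frac{\nu(C)}{\mu(C)}=\operatorname{Ent}_\mu\phi-\operatorname{Ent}_\mu(\phi\mid L). \tag{2.5}
$$

Averaging proves (2.2), and the basic choice of $L$ gives (2.3).

For the last assertion, choose $g=g^+-g^-\in G$ with $P(g\in L)=\theta$. Let $b=Ag^+$, and let $V(x)=\beta\sum_i\max\{x_i-|g_{(i)}|,0\}$, where $g_{(i)}$ is the $i$th coordinate of $g$. If $x\in S$ and $V(x)=0$, then $x-g^-\sqsubseteq g$, so $x$ is $g^-$ or $g^+$. As $\beta\to\infty$, $\mu$ therefore tends to the uniform distribution on these two points. Take $\nu$ to be the point mass at $g^+$. Then $\operatorname{Ent}_\mu\phi\to\log2$, while $\operatorname{Ent}_\mu(\phi\mid L)$ tends to $\log2$ if $g\in L$ and to $0$ otherwise. □

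To pass to the Metropolis chain we need an estimate on a single line which is uniform in the weights. For $s,t>0$ put

$$
\Psi(s,t)=(s-t)\log(s/t),\qquad \Gamma(s,t)=(\sqrt s-\sqrt t)^2,\qquad \chi(s)=s\log s-s+1.
$$

The functions $\Psi$ and $\Gamma$ are jointly convex, homogeneous of degree one, and zero on the diagonal. They satisfy $\Gamma\le\Psi/4$.

**LEMMA 2.2.** *Let $p>0$ be a log-concave distribution on $[N]$ with $|\log(p_{j+1}/p_j)|\le\omega$, and put $w_j=\min\{p_j,p_{j+1}\}$. For all $\phi>0$,*

$$
\operatorname{Ent}_p\phi\le\frac{N^2}2\sum_{j<N}w_j\Psi(\phi_j,\phi_{j+1}), \tag{2.6}
$$

$$
\operatorname{Ent}_p\phi\le\Big(3+\frac\omega4\Big)N^2\sum_{j<N}w_j\Gamma(\phi_j,\phi_{j+1}). \tag{2.7}
$$

*If $p$ is monotone, (2.6) holds with $N^2/4$ in place of $N^2/2$.*

*Proof.* First consider two values $s,t>0$ with weights $\alpha$ and $1-\alpha$, mean $u$, and entropy $e$. We claim that

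$$
e\le\frac{1-\alpha}\alpha\,\Psi(u,t),\qquad
e\le\frac{1-\alpha}\alpha\Big(7+\log\frac1{1-\alpha}\Big)\Gamma(u,t). \tag{2.8}
$$

Normalize so that $u=1$. Concavity of the logarithm gives $\alpha\log s\le-(1-\alpha)\log t$. Hence $e\le(1-\alpha)(t-s)\log t$. Since $t-s=(t-1)/\alpha$, the first inequality follows.

For the second, write $e=\alpha\chi(s)+(1-\alpha)\chi(t)$ and note that $t\le1/(1-\alpha)$. As $\chi(s)\le(s-1)^2$,

$$
\alpha\chi(s)\le\frac{(1-\alpha)^2}\alpha(1+\sqrt t)^2\,\Gamma(1,t)\le4\,\frac{1-\alpha}\alpha\,\Gamma(1,t).
$$

Now put $v=\sqrt t$ and use $\log v\le v-1$. For $v\le1$ this gives $\chi(t)\le(2v+1)(v-1)^2$. For $v>1$ it gives

$$
\chi(t)=(v-1)^2\log t+2(2v-1)\log v-(v^2-1)\le(3+\log t)(v-1)^2.
$$

In both cases $\chi(t)\le\big(3+\log\frac1{1-\alpha}\big)\Gamma(1,t)$, and (2.8) follows.

Next let $a_1,\dots,a_n$ be positive log-concave weights with $a_i/a_{i+1}\le e^\omega$. Put $R_i=\sum_{j\ge i}a_j$, and let $\bar\phi_i$ be the weighted mean of $\phi$ on $\{i,\dots,n\}$. The chain rule gives

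$$
R_1\operatorname{Ent}_{a/R_1}\phi=\sum_{i<n}R_ie_i,
$$

where $e_i$ is the two-point entropy with $\alpha_i=a_i/R_i$, $s=\phi_i$, $t=\bar\phi_{i+1}$, and $u=\bar\phi_i$. Here $1/(1-\alpha_i)\le1+a_i/a_{i+1}\le2e^\omega$.

We couple the normalized weights on $\{i,\dots,n\}$ with those on $\{i+1,\dots,n\}$. For $i\le j\le n$, place mass

$$
c_{ij}=\frac{a_iR_{j+1}}{R_iR_{i+1}}\ \text{ on }(j,j+1),\qquad \frac{a_j}{R_i}-c_{ij}\ \text{ on }(j,j),
$$

with $R_{n+1}=0$. These masses are nonnegative, because log-concavity makes $R_{j+1}/a_j$ nonincreasing. The first marginal is $a_j/R_i$. The second is $0$ at $j=i$, and for $j>i$ it is $a_j/R_i-c_{ij}+c_{i,j-1}=a_j/R_{i+1}$.

For $\Phi=\Psi$ or $\Gamma$, Jensen's inequality now gives $\Phi(\bar\phi_i,\bar\phi_{i+1})\le\sum_{j=i}^{n-1}c_{ij}\Phi(\phi_j,\phi_{j+1})$. Since $R_i\,\frac{1-\alpha_i}{\alpha_i}\,c_{ij}=R_{j+1}$, (2.8) yields

$$
R_1\operatorname{Ent}_{a/R_1}\phi\le C_\Phi\sum_{j<n}jR_{j+1}\Phi(\phi_j,\phi_{j+1}),\qquad C_\Psi=1,\quad C_\Gamma=8+\omega. \tag{2.9}
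$$

If $a_2\ge\dots\ge a_n$, then $jR_{j+1}\le j(n-j)a_{j+1}\le n^2a_{j+1}/4$. This proves the assertion for monotone $p$, after reversing the order if necessary.

In general let $k$ be a mode of $p$. Split $p$ into the two sequences

$$
(p_k/2,\,p_{k+1},\dots,p_N)\quad\text{and}\quad(p_k/2,\,p_{k-1},\dots,p_1).
$$

Both satisfy the hypotheses of (2.9) and are nonincreasing after the first term. Let $\sigma_\pm$ be their masses and $\bar\phi_\pm$ the corresponding means of $\phi$. The chain rule and (2.9) give

$$
\operatorname{Ent}_p\phi\le C_\Phi\frac{N^2}4\sum_jw_j\Phi(\phi_j,\phi_{j+1})+e_*, \tag{2.10}
$$

where $e_*$ is the entropy of the values $\bar\phi_\pm$ with weights $\sigma_\pm$.

The two-point logarithmic Sobolev inequality [5, Appendix] states that

$$
e_*\le\sigma_+\sigma_-\frac{\log\sigma_+-\log\sigma_-}{\sigma_+-\sigma_-}\,\Gamma(\bar\phi_+,\bar\phi_-).
$$

The coefficient, extended by continuity to $\sigma_+=\sigma_-$, is at most $\sqrt{\sigma_+\sigma_-}\le1/2$. Let $I_-\le k\le I_+$ be drawn from the two normalized parts. Jensen's inequality and the Cauchy–Schwarz inequality give

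$$
\Gamma(\bar\phi_+,\bar\phi_-)\le N\sum_jP(I_-\le j<I_+)\,\Gamma(\phi_j,\phi_{j+1}).
$$

For $j\ge k$, log-concavity and $p_k\ge1/N$ give

$$
P(I_+>j)=\frac1{\sigma_+}\sum_{l>j}p_l\le\frac{p_{j+1}}{\sigma_+p_k}\sum_{l\ge k}p_l\le2Nw_j.
$$

The case $j<k$ is symmetric. Thus $e_*\le N^2\sum_jw_j\Gamma(\phi_j,\phi_{j+1})$. Substituting in (2.10) gives (2.7), and it gives (2.6) because $\Gamma\le\Psi/4$. □

For a general Markov basis we simulate each Graver move by a path, as in [20, Proposition 3.7]. For each $g\in G$ fix a path $g^-=z_0^g,\dots,z_{n_g}^g=g^+$ in $Z_+^d$ with steps in $\pm M$. Let $n_g(v)$ count its steps equal to $\pm v$, and set

$$
\kappa=\max_{v\in M}\sum_{g\in G}n_g\,n_g(v).
$$

This constant does not depend on $b$. If $x$ and $x+g$ are in $S$, then $x\ge g^-$, so the points $x-g^-+z_i^g$ form a path in $S$ from $x$ to $x+g$. Taking maxima over all such $x$, $g$, and $i$, define

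$$
\begin{aligned}
\ell(V)&=\max|V(x+g)-V(x)|,\\
\eta(V)&=\max\big(V(x-g^-+z_i^g)-\max\{V(x),V(x+g)\}\big).
\end{aligned}
$$

Both are at most the $L^1$ Lipschitz constant of $V$ times a constant that depends only on $A$ and the chosen paths.

**PROPOSITION 2.2.** *Let $\mu\propto e^{-V}$ with $V$ arbitrary. Let $V_0$ be Graver convex, and put $s_0=\operatorname{osc}(V-V_0)$. Then*

$$
\mathrm{KL}(\nu P\|\mu)\le e^{-1/\tau}\,\mathrm{KL}(\nu\|\mu)
$$

*for every distribution $\nu$ on $S$, in each of the following cases.*

(i) *$P=T_\mu$, $G\subset\pm M$, and $\tau=mD^2e^{s_0}$. If $V_0=0$, this $\tau$ may be halved.*

(ii) *$P=T_\mu$, $M$ is any Markov basis, and $\tau=\frac18(12+\ell(V_0))\,\kappa mD^2e^{s_0+\eta(V_0)}$.*

(iii) *$P=Q_\mu$ and $\tau=e^{s_0}/\theta$.*

*Proof.* Let $\mu_0\propto e^{-V_0}$. For a set of moves $M'$, write

$$
\mathcal D_{M'}^\Phi(\mu)=\sum\min\{\mu(x),\mu(y)\}\,\Phi(\phi(x),\phi(y)),
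$$

where the sum is over unordered pairs in $S$ with $y-x\in\pm M'$.

On each Graver line, $\mu_0$ is log-concave by (2.1) with $g=g'$. Applying Lemma 2.2 to every line in (2.3) gives

$$
\operatorname{Ent}_{\mu_0}\phi\le\frac{D^2}2\mathcal D_G^\Psi(\mu_0),\qquad
\operatorname{Ent}_{\mu_0}\phi\le\Big(3+\frac{\ell(V_0)}4\Big)D^2\,\mathcal D_G^\Gamma(\mu_0). \tag{2.11}
$$

The first constant is halved if $V_0=0$. In case (i) we have $\mathcal D_G^\Psi\le\mathcal D_M^\Psi$.

In case (ii), the Cauchy–Schwarz inequality bounds $\Gamma(\phi(x),\phi(x+g))$ by $n_g$ times the sum of $\Gamma$ along the path from $x$ to $x+g$. Every point of this path has mass at least $e^{-\eta(V_0)}\min\{\mu_0(x),\mu_0(x+g)\}$. For fixed $g$ and $i$, the $i$th edge of the path determines $x$. Summing over $x$ and $g$ gives

$$
\mathcal D_G^\Gamma(\mu_0)\le\kappa e^{\eta(V_0)}\mathcal D_M^\Gamma(\mu_0)\le\tfrac14\kappa e^{\eta(V_0)}\mathcal D_M^\Psi(\mu_0).
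$$

We transfer these bounds to $\mu$ by the perturbation argument of [10]. Let $r=\mu/\mu_0$, so that $\max r/\min r=e^{s_0}$. The formula $\operatorname{Ent}_\mu\phi=\inf_{c>0}\sum_x\mu(x)\,c\,\chi(\phi(x)/c)$, with $\chi\ge0$, shows that

$$
\operatorname{Ent}_\mu\phi\le(\max r)\operatorname{Ent}_{\mu_0}\phi.
$$

Applied to each class, it also shows that $\operatorname{Ent}_\mu(\phi\mid L)\ge(\min r)\operatorname{Ent}_{\mu_0}(\phi\mid L)$. Termwise, $\mathcal D_M^\Psi(\mu)\ge(\min r)\mathcal D_M^\Psi(\mu_0)$.

In cases (i) and (ii) we obtain the modified logarithmic Sobolev inequality

$$
\operatorname{Ent}_\mu\phi\le\frac\tau{2m}\,\mathcal D_M^\Psi(\mu).
$$

If $\phi$ is the density of $\nu e^{t(K_\mu-I)}$ at a time $t>0$, the derivative of $\operatorname{Ent}_\mu\phi$ in $t$ is $-\mathcal D_M^\Psi(\mu)/(2m)$ (see [2]). Integrating over $0<t\le1$ proves the claim.

In case (iii), (2.2) gives $\operatorname{Ent}_\mu\phi\le\tau E_L\operatorname{Ent}_\mu(\phi\mid L)$. After an update with a given $L$, the relative entropy equals the right side of (2.5). By convexity, $\mathrm{KL}(\nu Q_\mu\|\mu)\le(1-1/\tau)\mathrm{KL}(\nu\|\mu)$. □

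## 3. Application to simulated annealing.

Let $f:S\to\mathbf R$ be arbitrary, let $h=\operatorname{osc}f$, and let $\mu_\beta\propto e^{-\beta f}$ for $\beta\ge0$. Choose any Graver convex function $f_0$, and put

$$
h_0=\operatorname{osc}(f-f_0),\qquad \ell=\ell(f_0),\qquad \eta=\eta(f_0).
$$

The choice $f_0=0$ gives $h_0=h$ and $\ell=\eta=0$. If $f$ is separable convex, the choice $f_0=f$ gives $h_0=0$. The chains do not use $f_0$, so the most favorable choice may be made. Define $\tau=\tau(\beta)$ as follows.

| Case | Chain | $\tau(\beta)$ |
|---|---|---|
| (i) | Metropolis, $G\subset\pm M$ | $mD^2e^{\beta h_0}$ |
| (ii) | Metropolis, any Markov basis $M$ | $\frac18(12+\beta\ell)\,\kappa mD^2e^{\beta(h_0+\eta)}$ |
| (iii) | heat-bath | $\theta^{-1}e^{\beta h_0}$ |

**THEOREM 3.1.** *Let $X_0=x,X_1,\dots$ be one of these chains with stationary distribution $\mu_\beta$, and let $\delta,\varepsilon>0$. If*

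$$
n\ \ge\ \tau(\beta)\log\frac{\log(1/\mu_\beta(x))}{2\varepsilon^2}, \tag{3.1}
$$

*then the law of $X_n$ is within $\varepsilon$ of $\mu_\beta$ in total variation. If also $\mu_\beta\{f>f_{\min}+\delta\}\le\varepsilon$, then*

$$
P_x\{f(X_n)>f_{\min}+\delta\}\le2\varepsilon.
$$

*Remark.* The last hypothesis follows from the conditions on $\beta$ in [8, Theorem 3.1], by [8, Lemma 3.1]. It also holds when $\beta\ge\delta^{-1}\log(|S|/\varepsilon)$. The bound is computable without enumerating $S$, because $\log(1/\mu_\beta(x))\le\beta h+\log|S|$ and $\log|S|\le d\log(1+\max_ib_i)$.

To compare with (1.1), note that $\mu_{\beta,\max}|S|^3\ge|S|^2$ and that the logarithm in (3.1) is at most twice the one in (1.1). Take $f_0=0$. In case (i), with the halved constant of Proposition 2.2, (3.1) is at most $(D/|S|)^2$ times (1.1). In case (ii) it is at most $3\kappa(D/|S|)^2$ times (1.1).

*Proof.* Let $\nu_n$ be the law of $X_n$. Proposition 2.2 with $V=\beta f$ and $V_0=\beta f_0$ gives

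$$
\mathrm{KL}(\nu_n\|\mu_\beta)\le e^{-n/\tau}\log(1/\mu_\beta(x))\le2\varepsilon^2.
$$

By Pinsker's inequality, $\|\nu_n-\mu_\beta\|\le\varepsilon$. Apply this to the event $\{f>f_{\min}+\delta\}$. □

The same estimate controls every cooling schedule, however fast.

**PROPOSITION 3.1.** *Let $0<\beta_1\le\beta_2\le\cdots$, and let step $j$ of the chain use the parameter $\beta_j$. For every starting point and all $1\le k\le n$,*

$$
Ef(X_n)-f_{\min}\ \le\ \frac{\log|S|}{\beta_k}+h\exp\Big(-\sum_{j=k}^n\frac1{\tau(\beta_j)}\Big).
$$

*Remark.* Suppose that $f$ is Graver convex and that we are in case (i) or (iii), so that $\tau$ does not depend on $\beta$. By Markov's inequality, the failure probability is at most $2\varepsilon$ whenever

$$
\beta_1\ge\frac{\log|S|}{\delta\varepsilon}\qquad\text{and}\qquad n\ge\tau\log\frac h{\delta\varepsilon}.
$$

This number of steps stays fixed as the temperature goes to zero. In case (iii), the limit is a randomized form of the geometric convergence of Graver augmentation [9].

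*Proof.* Consider the free energy

$$
F_\beta(\nu)=E_\nu f-f_{\min}+\beta^{-1}(\log|S|-H(\nu)).
$$

It is nonincreasing in $\beta$ and is at least $E_\nu f-f_{\min}$. It satisfies $F_\beta(\nu)-F_\beta(\mu_\beta)=\beta^{-1}\mathrm{KL}(\nu\|\mu_\beta)$. Taking $\nu$ to be the point mass at a minimizer shows that $F_\beta(\mu_\beta)\le\beta^{-1}\log|S|$.

Put $c=\beta_k^{-1}\log|S|$, and let $\nu_j$ be the law of $X_j$. For $j\ge k$, Proposition 2.2 gives

$$
F_{\beta_j}(\nu_j)-c\le e^{-1/\tau(\beta_j)}\big(F_{\beta_j}(\nu_{j-1})-c\big).
$$

The last bracket is at most $h$ when $j=k$, and at most $F_{\beta_{j-1}}(\nu_{j-1})-c$ when $j>k$. Iterating proves the claim. □

**EXAMPLE 3.1** (A box). *Let $S=\{0,\dots,D-1\}^q$, written with slack variables, and let $f=0$ and $M=G$.*

The moves change one coordinate by $\pm1$, and $K_\mu$ has spectral gap $\gamma=(1-\cos(\pi/D))/q$. Near equilibrium, relative entropy can decay as slowly as $e^{-2\gamma n}$. So any $\tau$ valid in Proposition 2.2 satisfies $\tau\ge1/(2\gamma)\ge qD^2/\pi^2$, and case (i) is optimal up to an absolute constant.

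For $D=2$ and fixed $\varepsilon<1$, (3.1) has order $q\log q$, which is the order of the mixing time of the cube [14]. Thus the double logarithm cannot be removed in general. The bound (1.1) has order $q^24^q$ here. In [8] that loss is reduced by a separate argument that uses the product structure.

**EXAMPLE 3.2** (Linear objectives). *Let $f=f_0=\langle c,\cdot\rangle$, and let $M$ be any Markov basis.*

Choose the path for each $g\in G$ so that the largest value of $f$ on it is as small as possible, and put

$$
\eta_*=\max_{g\in G}\Big(\max_if(z_i^g)-\max\{f(g^+),f(g^-)\}\Big).
$$

By linearity, $\eta\le\eta_*$ for every $b$. Case (ii) gives

$$
\tau\le C(1+\beta)D^2e^{\beta\eta_*},
$$

where $C$ and $\eta_*$ do not depend on $b$. In contrast, the exponent $h$ in (1.1), when positive, grows linearly as $b$ is dilated. Suppose $M$ is a Gröbner basis for a term order that refines the cost. Reducing $g^+$ and $g^-$ to their common normal form then shows that $\eta_*=0$.

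No smaller exponent gives convergence in total variation for all $b$. Suppose that $\eta_*>0$ is attained at $g$. Take $b=Ag^+$ and $a=\max\{f(g^+),f(g^-)\}$. The points $g^+$ and $g^-$ lie in different components of $\{f<a+\eta_*\}$. One of these two components, say $U$, has $\mu_\beta(U)\le1/2$.

Every move out of $U$ ends at a point where $f\ge a+\eta_*$. By reversibility, the stationary flow out of $U$ is at most

$$
\mu_\beta\{f\ge a+\eta_*\}\le|S|e^{-\beta\eta_*}\mu_\beta(U).
$$

The chain started from $\mu_\beta(\cdot\mid U)$ therefore leaves $U$ by time $n$ with probability at most $n|S|e^{-\beta\eta_*}$. Hence, from some starting point, distance $1/4$ requires at least $e^{\beta\eta_*}/(4|S|)$ steps. The set $S$ here does not depend on $\beta$.

**EXAMPLE 3.3** (The knapsack problem). *Maximize $\sum_{i=1}^du_i(x_i)$ subject to $\sum_iw_ix_i\le W$. The weights $w_i$ are fixed positive integers, and the utilities $u_i$ are increasing and concave with $u_i(0)=0$.*

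Add a slack variable, and put $f=f_0=-\sum_iu_i(x_i)$ and $c=\max_iu_i(1)$. Then $D\le W+1$ and $h\le cW$. The logarithm in (3.1) is at most

$$
\Xi=\log\frac{\beta cW+d\log(W+1)}{2\varepsilon^2}.
$$

Both bounds given for this problem in [8] contain the factor $e^{\beta h}$, which is exponential in $W$ for linear utilities. Theorem 3.1 gives the following sufficient numbers of steps, where $C$ and $q$ depend only on the weights.

- With the $d$ moves used in [8], $C(1+\beta c)e^{C\beta c}W^2\,\Xi$ steps suffice.
- With the Graver moves, $q(W+1)^2\,\Xi$ steps suffice.
- With heat-bath updates on Graver lines, $q\,\Xi$ steps suffice.

The last bound is logarithmic in both $W$ and $\beta$.

## 4. Conclusions.

Relative entropy gives running times for annealing in which the number of feasible points appears only under two logarithms. The length of a Graver line takes its place in the leading factor. When the Graver moves are available, the exponential cost of a low temperature is paid only for the departure of the objective from Graver convexity. The heat-bath rate $\theta$ is optimal for every matrix, and the Metropolis rate in case (i) is attained up to a constant on boxes. For linear objectives, the exponent in case (ii) is the least one valid for all $b$.

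The bounds have limitations. They count steps and ignore the cost of finding the moves or of performing a heat-bath update. The number $q$ is polynomial in $n$ for $n$-fold matrices with fixed blocks [16], but in general $q$ and $\kappa$ can be exponential in $d$. Because of the factor $\kappa$, case (ii) need not improve on (1.1) when $S$ is small. For uniform distributions in fixed dimension, the results of [6], [22] avoid the double logarithm on the sets to which they apply.

It remains open to determine when a small Markov basis can simulate a large Graver basis at polynomial cost, and whether the factor $12+\beta\ell$ in case (ii) can be replaced by a constant.
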